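# Learning Multispecies Interaction Laws with Gaussian Processes: Coercivity and Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process estimation of the interaction kernels of a deterministic multi-species particle system in $\mathbb R^d$ from $M$ trajectories with noisy velocities. The convergence theorem of Feng, Kulick and Tang assumes a source condition of order $\gamma\le 1/2$ and a coercivity condition, which they conjecture to hold generically. For $d\ge2$ we prove coercivity for any number of species and observation times, all Lipschitz forces, and every initial density bounded above and below on a John domain. For independent uniform initial positions and $C^{1,1}$ forces, our constant has the optimal order in the number of agents. For Matérn priors of Sobolev order $s$ and all $\gamma\le1$, we show that the sharp reconstruction rate is $M^{-2s\gamma/(4s\gamma+2s+1)}$. This improves the rate that their argument gives and corrects the rate that they state. Without a source condition, an untuned Matérn prior has uniform error of order $M^{-(s-1/2)/(2s+d+1)}$. Both rates are minimax for one observation time.

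## 1. Introduction

Flocks, cell colonies and predator–prey populations are commonly modeled by agents that interact in pairs. When several species are present, each ordered pair of species has its own interaction kernel. Recovering these kernels from trajectories is an inverse problem, because a velocity reveals only the sum of many pairwise forces.

Feng, Kulick and Tang [1] place Gaussian process (GP) priors on the kernels and analyze the posterior mean computed from $M$ trajectories. Their main result [1, Theorem 4.6] states the rate $M^{-\gamma/(2\gamma+1)}$ in the norm of the reproducing kernel Hilbert space (RKHS) of the prior. It has two hypotheses. The first is a coercivity condition, which prevents the pairwise forces from nearly cancelling. They conjecture that it holds for rich initial conditions and any number $L$ of observation times. The second is a source condition of order $\gamma\le1/2$. For $L>1$ it involves an operator that depends on the unknown kernels.

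We prove the first hypothesis and find sharp rates with and without the second. This requires a correction: the estimates in [1] support only the rate $M^{-\gamma/(2\gamma+2)}$, and the stated rate fails for Matérn priors.

**Our contributions.**

- We prove the coercivity conjecture for a class of dependent initial laws, with no restriction on the time horizon or on the size of the forces. For independent uniform initial positions and $C^{1,1}$ forces, the constant has the optimal order in the number of agents (Theorem 4.1).
- We characterize when the rate stated in [1] holds (Theorem 4.2). For Matérn priors we obtain the sharp rate for all $\gamma\le1$, assuming neither coercivity nor eigenvalue decay (Theorem 4.3).
- We replace the source condition by ordinary Sobolev smoothness. We determine the order of the pointwise error and of the posterior variance, and obtain sharp uniform and Sobolev rates. These rates depend on the dimension $d$ (Theorem 4.5).

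### Relevant Works

The GP approach for one species was developed in [2]. Least squares estimators were analyzed under the coercivity condition in [3, 4], where the condition was verified for $L=1$ and particular initial laws. Wang, Seroussi and Lu [5] proved it for a single snapshot of one species under conditional independence, and found the minimax rate in a weighted $L^2$ norm. Certain linear or ergodic stochastic systems are treated in [6, 7]. A deterministic flow destroys conditional independence, moves the boundary of the support, and does not smooth the density. We know of no earlier coercivity theorem for general deterministic systems at positive times.

The exponent in Theorem 4.3 is the one found by Blanchard and Mücke [8] for abstract inverse learning problems with assumed polynomial eigenvalue decay. Zhang, Wang and Lu [9] showed that exponential decay leads to $\gamma/(2\gamma+1)$. What we add is that the decay is derived from the particle system. Our resolvent estimates adapt the leave-one-out argument of Mourtada and Rosasco [10] to observations of higher rank. In direct regression, pointwise rates at a zero of the design density are due to Gaïffas [11], and the dependence of the local bandwidth on the design goes back to Silverman [12].

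The geometric tool is Boman's chaining argument in the form given by Bojarski [13]; see [14] for nonlocal versions. The bound that is uniform in the number of agents uses an integration by parts of Cramér–Rao type, with test fields built from Bogovskiĭ's solution of the divergence equation [15].

**Notation and preliminaries.** We write $\mathsf d_V(x)$ for the distance from $x$ to the complement of $V$, and $\operatorname{avg}$ for a Lebesgue average. The space $H^s$ is the Sobolev–Slobodeckij space. Inequalities between operators are inequalities between quadratic forms. Constants never depend on $M$.

A bounded open set $V$ is a *John domain* if there are $x_*\in V$ and $c_V>0$ such that each $x\in V$ is joined to $x_*$ by a curve in $V$ along which $\mathsf d_V(x')\ge c_V|x'-x|$. Bounded convex domains and bounded Lipschitz domains are examples. Bi-Lipschitz homeomorphisms of the ambient space preserve the property.

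**Organization of the paper.** Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Model Setup and Problem Formulation

There are $N\ge2$ agents in $\mathbb R^d$, and agent $i$ has a known species $p(i)\in\{1,\dots,P\}$. With $z_{ij}=x_j-x_i$ and $r_{ij}=|z_{ij}|$, the state $X=(x_1,\dots,x_N)$ solves
$$\dot x_i=\mathcal F_\phi(X)_i:=\frac1N\sum_{j\ne i}\phi^{p(i)p(j)}(r_{ij})\,z_{ij}.$$
The model of [1] has $P=2$. We draw $M$ independent initial states from a law $\mu_0$. At times $0=t_1<\dots<t_L=T$ we observe the positions $X^{(m)}(t_l)$ and the noisy velocities
$$Z^{(m,l)}=\mathcal F_\phi(X^{(m)}(t_l))+\sigma\epsilon^{(m,l)}.$$
Here $\sigma>0$, and the $\epsilon^{(m,l)}$ are standard Gaussian vectors, independent of each other and of the positions.

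**Assumption 2.1.**

1. Each force $z\mapsto\phi^{pq}(|z|)z$ is $\Lambda$-Lipschitz on $\mathbb R^d$, for a fixed $\Lambda>0$. This is not required when $L=1$.
2. The law $\mu_0$ has a density that lies between two positive constants on a John domain $U\subset\mathbb R^{dN}$ and vanishes outside $U$.
3. Either $d\ge2$, or $d=1$, $P\le2$ and $\mu_0$ is invariant under permutations within each species.

Fix a bound $R$ on all observed distances. By Grönwall's inequality, $R=e^{2\Lambda T}\sup_U\max_{i,j}r_{ij}$ will do.

Let $\mathcal P_{pq}$ be the set of pairs $i\ne j$ with $p(i)=p$ and $p(j)=q$. We omit the indices $(p,q)$ for which it is empty. As in [1], let $\rho^{pq}$ be the average of the laws of $r_{ij}(t_l)$ over $l$ and $(i,j)\in\mathcal P_{pq}$, and let $d\tilde\rho^{pq}=r^2d\rho^{pq}$. Define
$$\|\varphi\|_{\tilde\rho}^2=\sum_{p,q}\frac{|\mathcal P_{pq}|}{N^2}\|\varphi^{pq}\|^2_{L^2(\tilde\rho^{pq})},\qquad 
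\|A\varphi\|^2=\frac1{LN}\sum_{l=1}^L\mathbb E\,|\mathcal F_\varphi(X(t_l))|^2,$$
where $A\varphi=\mathcal F_\varphi$. The trajectories in these formulas are generated by the true kernels $\phi$.

## 3. Methodology

Let $K^{pq}$ be Mercer kernels on $[0,R]$, and let $\mathcal H$ be the product of their RKHSs. Put $n=MLN$. For $\lambda>0$ we use the independent priors
$$\phi^{pq}\sim\mathcal{GP}\Big(0,\frac{\sigma^2}{n\lambda}K^{pq}\Big).$$
We speak of *Matérn priors of order $s>1/2$* when each RKHS is $H^s([0,R])$ with an equivalent norm. The usual Matérn parameter is $\nu=s-1/2$.

Define positive operators on $\mathcal H$ by
$$\langle B^{(m)}\varphi,\varphi\rangle=\frac1{LN}\sum_l|\mathcal F_\varphi(X^{(m)}(t_l))|^2,\qquad B_M=\frac1M\sum_{m=1}^MB^{(m)},\qquad B=\mathbb EB^{(1)}=A^*A.$$
The $B^{(m)}$ are i.i.d. By Cauchy–Schwarz and the reproducing property,
$$\operatorname{Tr}B^{(m)}\le\kappa^2:=R^2\max_{p,q}\sup_rK^{pq}(r,r).$$

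The posterior mean $\hat\phi$ minimizes $n^{-1}\sum_{m,l}|\mathcal F_\varphi(X^{(m)}(t_l))-Z^{(m,l)}|^2+\lambda\|\varphi\|_{\mathcal H}^2$. For $\phi\in\mathcal H$ the normal equation gives
$$e:=\hat\phi-\phi=-\lambda(B_M+\lambda)^{-1}\phi+\xi. \tag{3.1}$$
Given the positions, $\xi$ is centered Gaussian with covariance $\frac{\sigma^2}{n}B_M(B_M+\lambda)^{-2}$. If $\psi\in\mathcal H$ represents the evaluation $\varphi\mapsto\varphi^{pq}(r)$, the posterior variance is
$$\operatorname{Var}(\phi^{pq}(r)\mid\text{data})=\frac{\sigma^2}n\langle(B_M+\lambda)^{-1}\psi,\psi\rangle. \tag{3.2}$$

## 4. Learning theory

### 4.1 The coercivity condition

**Theorem 4.1 (Coercivity).**

(a) Under Assumption 2.1 there is $c_*>0$, depending only on $d,N,\Lambda,T,\mu_0$, such that
$$\frac{c_*}N\|\varphi\|_{\tilde\rho}^2\le\|A\varphi\|^2\le\|\varphi\|_{\tilde\rho}^2\qquad\text{for all }\varphi\in\prod_{p,q}L^2(\tilde\rho^{pq}). \tag{4.1}$$
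Any such constant satisfies $c_*\le1$.

(b) Let $d\ge2$, and let the forces and their first derivatives be $\Lambda$-Lipschitz. Suppose that the initial positions are independent, and that $x_k(0)$ is uniform on a convex open set $\Omega_k\subset B(0,1/r_0)$ containing a ball of radius $r_0$. Then $c_*$ can be chosen to depend only on $d,\Lambda,T,r_0$.

The coercivity condition of [1] therefore holds for every prior, with constants $c_*|\mathcal P_{pq}|/N^3$. In case (b) this order is optimal for all population sizes. Since (4.1) is linear in $\mu_0$, it extends to finite mixtures of the laws in (a). For $d\ge2$ these mixtures are dense in total variation among all absolutely continuous laws.

### 4.2 Non-asymptotic analysis of the reconstruction error

Let $\beta_1\ge\beta_2\ge\cdots$ be the positive eigenvalues of $B$, and set
$$\mathcal V(\lambda)=\sum_j\frac{\lambda\beta_j}{(\beta_j+\lambda)^2}.$$
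The source condition of order $\gamma$ is
$$\phi=B^\gamma u,\qquad\|u\|_{\mathcal H}\le S. \tag{4.2}$$

**Theorem 4.2 (Bounds in $\mathcal H$).** Let the Mercer kernels be arbitrary, and let $M\lambda\ge\kappa^2$.

(a) For every $\phi\in\mathcal H$, we have $\mathbb E\|e\|_{\mathcal H}^2\ge\sigma^2\mathcal V(\lambda)/(4n\lambda)$.

(b) Suppose (4.2) holds with $0<\gamma\le1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|e\|_{\mathcal H}\le C\log\frac8\delta\left(S\lambda^\gamma+\frac{S\kappa^{2\gamma}}{\sqrt M}+\sigma\sqrt{\frac{1+\mathcal V(\lambda)}{n\lambda}}\right),$$
where $C$ is an absolute constant.

Coercivity lets us compute the order of $\mathcal V$ and pass from forces to individual kernels.

**Theorem 4.3 (Convergence rates under a source condition).** Under Assumption 2.1, Matérn priors of order $s$ satisfy $\beta_j\asymp j^{-2s}$. Assume (4.2), and put $\lambda_M=M^{-2s/(4s\gamma+2s+1)}$.

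(a) Let $0<\gamma\le1$ and $\lambda\asymp\lambda_M$. For all large $M$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|e\|_{\mathcal H}\le C\log(8/\delta)\,M^{-\frac{2s\gamma}{4s\gamma+2s+1}}.$$
Moreover, $(\mathbb E\|e\|^2_{\mathcal H})^{1/2}\asymp M^{-2s\gamma/(4s\gamma+2s+1)}$.

(b) Let $0\le\gamma\le1/2$ and $M\lambda\ge\kappa^2$. Then
$$\mathbb E\|e\|_{\tilde\rho}^2\le C\Big(NS^2\lambda^{1+2\gamma}+\frac{\sigma^2}{ML}(N\lambda)^{-1/(2s)}\Big).$$
This is $O(\lambda_M^{1+2\gamma})$ for $\lambda\asymp\lambda_M$. In the setting of Theorem 4.1(b), with $P$, $R$ and the $K^{pq}$ fixed, $C$ is independent of $N$ and $L$.

(c) For $L=1$, the mean square rates in (a) and (b) are minimax over the class (4.2).

**Remark 4.4 (Comparison with [1]).** The sample error bound [1, Theorem 4.5] has order $1/(\sqrt M\lambda)$. It does not tend to zero at the value $\lambda=M^{-1/(2\gamma+1)}$ chosen there. Balancing it against $\lambda^\gamma$ gives $M^{-\gamma/(2\gamma+2)}$, which Theorem 4.3 improves for every $s$ and $\gamma$. For $s=2$ and $\gamma=1/2$, the exponent rises from $1/6$ to $2/9$. At $\gamma=1$ it reaches $4/13$, above the largest exponent $1/4$ stated in [1].

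A tail bound proportional to $\log(8/\delta)$ implies the corresponding mean square bound. So Theorem 4.2 shows that, with $\lambda\asymp M^{-1/(2\gamma+1)}$, the rate stated in [1] holds if and only if $\mathcal V(\lambda)$ stays bounded as $\lambda\to0$. For Matérn priors $\mathcal V(\lambda)\asymp\lambda^{-1/(2s)}$, and the statement fails even for $\phi=0$. When $L=1$, Theorem 4.3(c) shows that no other estimator attains that rate over the class (4.2).

### 4.3 Convergence without a source condition

We now take $\lambda=\sigma^2/n$, so that the priors are $\mathcal{GP}(0,K^{pq})$ and do not depend on $M$. Fix $(p,q)$ and $I=[0,R_0]$ with $R_0>0$. Assume that
$$\text{for some }(i,j)\in\mathcal P_{pq},\ r_{ij}\text{ takes on }U\text{ both the value }0\text{ and a value larger than }R_0. \tag{4.3}$$
If $U=\Omega^N$, this holds for every $R_0<\operatorname{diam}\Omega$. Define
$$h=M^{-\frac1{2s+d+1}},\qquad\ell(r)=h\,(1+r/h)^{-\frac{d+1}{2s}}.$$

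**Theorem 4.5 (Convergence rates for Sobolev kernels).** Suppose Assumption 2.1 and (4.3) hold. Use Matérn priors of order $s>3/2$ with $\lambda=\sigma^2/n$. The following hold for large $M$, uniformly over $\|\phi\|_{\mathcal H}\le S$.

(a) Uniformly in $r\in I$,
$$\mathbb E|e^{pq}(r)|^2\asymp\mathbb E\operatorname{Var}(\phi^{pq}(r)\mid\text{data})\asymp\ell(r)^{2s-1}.$$

(b) For all integers $0\le k<\frac{sd}{d+1}-\frac12$,
$$\mathbb E\|e^{pq}\|^2_{L^\infty(I)}\le Ch^{2s-1},\qquad\mathbb E\|e^{pq}\|^2_{H^k(I)}\le Ch^{2(s-k)}.$$
The second bound holds for every real $k\in[0,s)$ if $\hat\phi^{pq}$ is replaced by the minimizer $\tilde\phi$ of $\|f-\hat\phi^{pq}\|^2_{L^2(I)}+h^{2s}\|f\|^2_{H^s(I)}$.

(c) For $L=1$, all rates in (b) are minimax. For every $L$, the minimax risks are bounded below by constant multiples of the same expressions with $h$ replaced by $M^{-1/d}$.

For $k>1/2$, the norm of $H^k(I)$ is a Matérn RKHS norm. Part (b) thus gives the RKHS rate $M^{-(s-k)/(2s+d+1)}$ from smoothness alone. The dimension enters because close pairs are rare and exert weak forces, so that $\tilde\rho^{pq}$ has density of order $r^{d+1}$.

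## 5. Examples

### 5.1 Uniform initial positions in the plane

The experiments of [1] use $d=2$, $s=2$ and independent uniform positions in a square. Theorem 4.5 gives the root mean square rate $M^{-3/8}$ at each fixed $r\in(0,R_0]$, and $M^{-3/14}$ in the uniform norm on $I$.

Between $M=10$ and $M=1000$, the four uniform errors tabulated in [1, Appendix D] decay with exponents of about $0.18$, $0.13$, $0.21$ and $0.27$, compared with $3/14\approx0.21$. This is only a consistency check, since those errors are measured on the whole observed range.

### 5.2 Failure of coercivity on a cusp

The John condition cannot simply be dropped. Let $L=1$ and $N=3$, with agent 1 of species 1 and agents 2 and 3 of species 2. Let $\mu_0$ be uniform on the connected open set
$$\{|x_1|<1,\quad r_{12}<1,\quad|z_{12}+z_{13}|<\tfrac12(1-r_{12})^2\}.$$
Take $\varphi^{12}(r)=\chi((1-r)/t)$ with $0\ne\chi\in C_c^\infty(1,2)$, and let the other components vanish.

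The force $\varphi^{12}(|z|)z$ is odd and $C/t$-Lipschitz, and $1-r_{13}\ge(1-r_{12})/2$. Hence $|\mathcal F_\varphi|\le Ct\,\mathbf 1_{\{1-r_{12}\le4t\}}$, which gives $\|A\varphi\|^2\le Ct^{2d+3}$. On the other hand, $\|\varphi\|_{\tilde\rho}^2\ge ct^{2d+1}$. So (4.1) fails as $t\to0$.

## 6. Conclusion and Future Work

For deterministic multi-species systems, coercivity follows from the geometry of the initial law. With it, the error of the GP posterior mean can be determined up to constants.

Three questions remain open. For $L\ge2$ our rates are exact for the specified posterior means, but we have not found the minimax rate, because exact positions at later times carry further information about $\phi$. We have not tracked the dependence on $N$ in Theorem 4.5. Finally, our analysis does not cover hyperparameters trained by marginal likelihood.

## Appendix A. Coercivity on John domains

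When one agent moves and the others stay fixed, only one term of $\mathcal F_\varphi(X)_i$ changes. The total force therefore controls the local oscillation of each pairwise force. The next lemma turns this into a global bound.

**Lemma A.1.** Write points of $\mathbb R^d\times\mathbb R^{d'}$ as $x=(z,w)$, and use the norm $\max(|z|,|w|)$. Let $V\subset B(0,1/r_1)$ be a John domain containing a ball of radius $r_1$. For $0<\varepsilon\le1/2$ and $g=g(z)\in L^2(V;\mathbb R^d)$, put
$$\mathcal E_\varepsilon(g)=\int_V\ \operatorname*{avg}_{|z'-z|<\varepsilon\mathsf d_V(z,w)}|g(z)-g(z')|^2\,dz\,dw.$$
Then $\int_V|g-a|^2\le C\mathcal E_\varepsilon(g)$ for some $a\in\mathbb R^d$. If $d\ge2$ and $g(z)=\varphi(|z|)z$, one can take $a=0$. The constant depends only on $d,d',\varepsilon,r_1,c_V$.

*Proof.* By Vitali's lemma, cover $V$ by balls $S_k=B(x_k,\varepsilon\mathsf d_V(x_k)/20)$ such that the balls $\frac15S_k$ are disjoint. The balls $Q_k=5S_k$ lie in $V$. They have bounded overlap, since $\mathsf d_V$ is comparable to $\mathsf d_V(x_k)$ on $Q_k$.

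Let $g_k=\operatorname{avg}_{Q_k}g$ and $a_k^2=\operatorname{avg}_{Q_k}|g-g_k|^2$. For $x\in Q_k$, the ball $B(x,\varepsilon\mathsf d_V(x))$ contains $Q_k$ and has comparable volume. Hence
$$\sum_ka_k^2|Q_k|\le C\mathcal E_\varepsilon(g).$$
If $S_k$ meets $S_l$, their radii are comparable and $S_l\subset Q_k\cap Q_l$. In that case $|g_k-g_l|\le C(a_k+a_l)$.

Let $S_0$ contain $x_*$. From the balls that meet a John curve from $x_k$ to $x_*$, select a finite chain of distinct, consecutively intersecting balls from $S_k$ to $S_0$. For each $S_l$ in the chain, the John condition gives $|x_k-x_l|\le C\mathsf d_V(x_l)$, and so $S_k\subset C'Q_l$. It follows that
$$|g_k-g_0|\le CW\ \text{ on }S_k,\qquad W:=\sum_la_l\mathbf 1_{C'Q_l}.$$
For $u\ge0$ with uncentered maximal function $u^*$, the Hardy–Littlewood theorem gives
$$\int uW\le C\sum_la_l\int_{Q_l}u^*\le C\|u\|_2\Big(\sum_la_l^2|Q_l|\Big)^{1/2}.$$
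Thus $\|W\|_2^2\le C\mathcal E_\varepsilon(g)$. Summing over the $S_k$ proves the first claim with $a=g_0$.

If $g(z)$ is parallel to $z$, then $|g(z)-a|^2\ge|a|^2-\langle a,z/|z|\rangle^2$. For $d\ge2$, the integral of the right side over a ball of radius $r_1$ is a positive definite form in $a$. By compactness it is at least $c|a|^2$, uniformly over centers in $B(0,1/r_1)$. So $|a|^2\le C\mathcal E_\varepsilon(g)$. ∎

**Proof of Theorem 4.1(a).** The upper bound is the Cauchy–Schwarz inequality.

The field $\mathcal F_\phi$ is $2\Lambda$-Lipschitz, so its flow $\Phi_t$ is bi-Lipschitz with constant $e^{2\Lambda T}$. Fix an observation time $t$ and $i\ne j$, and use the linear coordinates $z=z_{ij}$, $w=(x_k)_{k\ne j}$. In these coordinates $X(t)$ has a density bounded above and below on a John domain $V$. The constants depend only on $d,N,\Lambda,T$, the density bounds, $c_U$, and the inner and outer radii of $U$.

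Let $g(z)=\varphi^{p(i)p(j)}(|z|)z$ and $f=N\mathcal F_\varphi(X)_i$. Since $f-g$ depends only on $w$,
$$|g(z)-g(z')|^2\le2|f(z,w)|^2+2|f(z',w)|^2.$$
In the definition of $\mathcal E_{1/2}$ we have $\mathsf d_V(z',w)\asymp\mathsf d_V(z,w)$. Fubini's theorem therefore gives $\mathcal E_{1/2}(g)\le C\int_V|f|^2$. For $d\ge2$, Lemma A.1 yields
$$\mathbb E|g(z_{ij}(t))|^2\le C\,\mathbb E|\mathcal F_\varphi(X(t))_i|^2. \tag{A.1}$$

For $d=1$, the lemma bounds the variance of $g(z_{ij}(t))$, and we must also bound its mean. The flow preserves the permutation symmetry and $g$ is odd, so the mean vanishes if $p(i)=p(j)$. There is at most one other species. If $j$ belongs to it and it has $N'$ agents, then $\mathbb E\mathcal F_\varphi(X(t))_i=(N'/N)\,\mathbb Eg(z_{ij}(t))$. So (A.1) holds again. Summing (A.1) over $i,j,l$ gives (4.1).

Finally, take $\varphi^{pq}(r)=\cos(\omega r)$ and the other components zero. For distinct $i,j,k$, the law of $(r_{ij},r_{ik})$ is absolutely continuous. By the Riemann–Lebesgue lemma, the cross terms in $\|A\varphi\|^2$ vanish as $\omega\to\infty$. Thus $N\|A\varphi\|^2/\|\varphi\|_{\tilde\rho}^2\to1$, and $c_*\le1$. ∎

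**Lemma A.2.** Under Assumption 2.1, the density of $\tilde\rho^{pq}$ is at most $Cr^{d+1}$, and it is bounded below on some interval. Under (4.3), it is at least $cr^{d+1}$ on $[0,R_1]$ for some $R_1>R_0$.

*Proof.* The state $X(t)$ has a bounded density with bounded support, so $z_{ij}(t)$ has a bounded density. Polar coordinates give the upper bound.

The density of $z_{ij}(0)$ is bounded below on compact subsets of the connected open set $z_{ij}(U)$. This gives the second claim. Under (4.3), that set contains a closed $\varepsilon$-neighborhood of a path from $0$ to a point of norm $R_1>R_0$. Each sphere $\{|z|=r\}$ with $r\le R_1$ meets the path, and so meets the neighborhood in area at least $cr^{d-1}$. ∎

## Appendix B. Coercivity uniformly in the number of agents

We prove Theorem 4.1(b). In this appendix, constants depend only on $d,\Lambda,T,r_0$. Appendix A covers bounded $N$, so we assume that $N$ is large. By density we may take $\varphi^{pq}\in C_c^\infty(0,\infty)$.

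Fix $t\le T$ and $i$. Let $y$ be the initial state and $x=\Phi_t(y)$. Put $\mathsf d_k=\mathsf d_{\Omega_k}(y_k)$. For $j\ne i$, put
$$z_j=x_j-x_i,\qquad g_j(z)=\varphi^{p(i)p(j)}(|z|)z,\qquad\|g_j\|^2=\mathbb E|g_j(z_j)|^2.$$
With $H=\sum_{j\ne i}g_j(z_j)=N\mathcal F_\varphi(x)_i$, it suffices to prove
$$\Gamma:=\sum_{j\ne i}\|g_j\|^2\le C\,\mathbb E|H|^2. \tag{B.1}$$
We construct a vector field along which $H$ has mean derivative at least $c\Gamma$, and whose divergence has second moment at most $C\Gamma$.

**Step 1: derivatives of the flow.** Write $a\in\mathcal R(k,l)$ if $|a|\le C$ and $a$ is $C$-Lipschitz in $y_k$ and $y_l$, and $C/N$-Lipschitz in each other coordinate. Write $\mathcal R(k)=\mathcal R(k,k)$. We claim that the $d\times d$ blocks of $J=D\Phi_t$ satisfy
$$J_{kl}=\mathbf 1_{k=l}E_k+\frac{a_{kl}}N,\qquad(J^{-1})_{kl}=\mathbf 1_{k=l}E_k^{-1}+\frac{b_{kl}}N, \tag{B.2}$$
with $E_k^{\pm1}\in\mathcal R(k)$ and $a_{kl},b_{kl}\in\mathcal R(k,l)$.

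The difference $\Delta$ of two solutions satisfies $|\dot\Delta_k|\le\Lambda(|\Delta_k|+N^{-1}\sum_l|\Delta_l|)$. By Grönwall's inequality, $x_k$ is $C$-Lipschitz in $y_k$ and $C/N$-Lipschitz in each other coordinate. Hence $D\mathcal F_\phi(\Phi_t(y))$ is a block diagonal matrix with entries in $\mathcal R(k)$, plus $N^{-1}$ times a matrix with entries in $\mathcal R(k,l)$.

Matrices of this form multiply by the rule
$$(E,a)(E',a')=\Big(E_kE_k',\ \ E_ka'_{kl}+a_{kl}E'_l+\frac1N\sum_ma_{km}a'_{ml}\Big).$$
The product has the same form, and its constant is at most an absolute multiple of the product of the two constants. So the Picard series for $\dot J=(D\mathcal F_\phi)J$ and $\frac d{dt}J^{-1}=-J^{-1}D\mathcal F_\phi$ converge with bounds independent of $N$. Their diagonal parts solve the corresponding diagonal equations and are mutually inverse. This proves (B.2).

For large $N$, the matrices $\partial_{y_j}z_j=E_j+O(1/N)$ and $\partial_{y_i}z_j=-E_i+O(1/N)$ have bounded Lipschitz inverses. By Hadamard's global inverse theorem, $y_j\mapsto z_j$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$. In particular, $z_j$ has a density bounded uniformly in $N$.

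**Step 2: localization.** Fix $j\ne i$ and let $\hat y=(y_k)_{k\ne j}$. Let $\Xi(\cdot,\hat y)$ be the inverse of $y_j\mapsto z_j$, and set
$$D(z,\hat y)=\min\{\mathsf d_{\Omega_j}(\Xi(z,\hat y)),\ \mathsf d_i\}.$$
This function is $C$-Lipschitz in $z$ and $y_i$, and $C/N$-Lipschitz in the other coordinates.

Fix a large constant $\Theta$ and a Lipschitz function $\omega$ with $\mathbf 1_{[2,8]}\le\omega\le\mathbf 1_{[1,9]}$. For a dyadic cube $Q\subset\mathbb R^d$ with center $z_Q$ and side $\ell_Q$, define
$$u_Q=\frac{D(z_Q,\hat y)}{\Theta\ell_Q},\qquad\omega_Q=\omega(u_Q),\qquad o_Q=\int_{3Q}|g_j-\operatorname{avg}_{3Q}g_j|^2.$$
Define also the events $\mathcal Y_Q'=\{1\le u_Q\le9\}$ and $\mathcal Y_Q=\{\frac12\le u_Q\le10\}$, which depend only on $\hat y$. We need three estimates.

First, for large $\Theta$, the function $D$ varies by at most $\Theta\ell_Q/4$ on $3Q$. For fixed $\hat y$, the cubes $3Q$ with $\hat y\in\mathcal Y_Q$ therefore lie in $z_j(\Omega_j,\hat y)$ and have bounded overlap. Changing variables from $y_j$ to $z_j$ gives
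$$\sum_Q\mathbb P(\mathcal Y_Q)\,o_Q\le C\|g_j\|^2. \tag{B.3}$$

Second, fix all coordinates except $y_i$ and $y_j$. The image $V\subset\mathbb R^{2d}$ of $\Omega_j\times\Omega_i$ under $(y_j,y_i)\mapsto(z_j,y_i)$ satisfies the hypotheses of Lemma A.1 uniformly in $N$, and $\mathsf d_V\asymp D$. For $(z,y_i)\in V$, take the dyadic cube $Q\ni z$ with $3\Theta\ell_Q\le D(z,\hat y)<6\Theta\ell_Q$. Then $\omega_Q=1$. For a small constant $\varepsilon$, the ball $B(z,\varepsilon\mathsf d_V)$ lies in $3Q$ and has comparable volume. Hence $\mathcal E_\varepsilon(g_j)\le C\int\sum_Q\omega_Qo_Q\,dy_i$. Applying Lemma A.1 and averaging over the other coordinates gives
$$\sum_Q(\mathbb E\omega_Q)\,o_Q\ge c\|g_j\|^2. \tag{B.4}$$
From now on we keep only finitely many cubes for each $j$, chosen so that (B.4) holds with $c/2$.

Third, for $l\ne i,j$ and $0<\eta<1$,
$$\mathbb P\big(\mathcal Y_Q'\cap\{\mathsf d_l<2\eta\ell_Q\}\big)\le C\eta\,\mathbb P(\mathcal Y_Q). \tag{B.5}$$
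To prove this, fix all coordinates but $y_l$, and place the origin at the center of the inscribed ball of $\Omega_l$. We may assume that $\mathcal Y_Q'$ is nonempty, so that $\Theta\ell_Q\le1/r_0$. By convexity, $\{\mathsf d_l<2\eta\ell_Q\}$ is disjoint from $\theta\Omega_l$, where $\theta=1-2\eta\ell_Q/r_0$. So the images of the event on the left under the maps $y_l\mapsto\theta^my_l$, for integers $0\le m\le1/\eta$, are disjoint. These maps move points by at most $C\ell_Q$. For large $\Theta$, every image therefore lies in $\mathcal Y_Q$, and $\theta^m\ge1/2$. Comparing volumes proves (B.5).

**Step 3: the test field.** Fix a component $\alpha\in\{1,\dots,d\}$. By (D2) of Appendix D, there is $V_Q\in H_0^1(3Q;\mathbb R^d)$ with
$$-\operatorname{div}V_Q=g_j^\alpha-\operatorname{avg}_{3Q}g_j^\alpha,\qquad\int\big(|\nabla V_Q|^2+\ell_Q^{-2}|V_Q|^2\big)\le Co_Q.$$
Extend it by zero and put
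$$v_{jQ}=|\det\partial_{y_j}z_j|\,\omega_Q\,V_Q(z_j),\qquad G_{jQ}=\mathbf 1_{\mathcal Y_Q'}\big(|\nabla V_Q|+\ell_Q^{-1}|V_Q|\big)(z_j).$$
By Steps 1 and 2,
$$|v_{jQ}|\le C\ell_QG_{jQ},\qquad|\partial_{y_l}v_{jQ}|\le C\big(\mathbf 1_{l\in\{i,j\}}+N^{-1}\big)G_{jQ}.$$
Let $G_j=\sum_QG_{jQ}$ and $G_i=0$. Bounded overlap, (B.3) and (B.5) give, for $l\ne i,j$,
$$\mathbb EG_j^2\le C\|g_j\|^2,\qquad\mathbb E\Big(\sum_QG_{jQ}\mathbf 1_{\{\mathsf d_l<2\eta\ell_Q\}}\Big)^2\le C\eta\|g_j\|^2. \tag{B.6}$$

Let $\chi$ be Lipschitz with $\mathbf 1_{[2,\infty)}\le\chi\le\mathbf 1_{[1,\infty)}$. Put $\chi_{kjQ}=\chi(\mathsf d_k/(\eta\ell_Q))$ for $k\ne i,j$, and $\chi_{kjQ}=1$ for $k\in\{i,j\}$. Define the field $\mathbf v=\mathbf v^\alpha$ by
$$\mathbf v_k=\sum_{j\ne i}\sum_Q\chi_{kjQ}\,(J^{-1})_{kj}\,v_{jQ}.$$
Without the cutoffs, the $(j,Q)$ term would move only agent $j$ at time $t$. With them, each $\mathbf v_k$ vanishes when $y_k$ is near $\partial\Omega_k$.

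The derivative in $y_l$ of the $(j,Q)$ term of $\mathbf v_k$ is at most
$$C\eta^{-1}(\mathbf 1_{k=j}+N^{-1})(\mathbf 1_{l\in\{i,j,k\}}+N^{-1})\,G_{jQ}.$$
Let $\bar G=N^{-1}\sum_jG_j$. Summing over $j$ and $Q$ gives
$$|\partial_{y_l}\mathbf v_k|\le\frac C\eta\begin{cases}G_k+\bar G,&l\in\{i,k\},\\ (G_k+G_l+\bar G)/N,&\text{otherwise.}\end{cases}$$
Two integrations by parts, justified by mollification, give $\mathbb E(\operatorname{div}\mathbf v)^2=\mathbb E\operatorname{Tr}[(\nabla\mathbf v)^2]$. There are no boundary terms, because the domain is a product and $\mathbf v_k$ vanishes near $\partial\Omega_k$. Therefore
$$\mathbb E(\operatorname{div}\mathbf v)^2\le\sum_{k,l}\mathbb E|\partial_{y_l}\mathbf v_k|^2\le C\eta^{-2}\,\Gamma. \tag{B.7}$$

**Step 4: the derivative of $H$.** For $k\ne i$, the derivative of $z_k$ along $\mathbf v$ is
$$\sum_l(J_{kl}-J_{il})\mathbf v_l=\sum_Qv_{kQ}-\sum_{j\ne i}\ \sum_{l\ne i,j}w_{kl}\,c_{klj}\sum_Q(1-\chi_{ljQ})\,v_{jQ},$$
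where $w_{kl}=N^{-1}(\mathbf 1_{k=l}+N^{-1})$. By (B.2), the matrices $c_{klj}$ are bounded and Lipschitz in $y_i$.

The first sum gives the main term. Changing variables from $y_k$ to $z_k$ and using (B.4),
$$\sum_\alpha\sum_Q\mathbb E[\nabla g_k^\alpha(z_k)\cdot v^\alpha_{kQ}]=|\Omega_k|^{-1}\sum_Q(\mathbb E\omega_Q)\,o_Q\ge c\|g_k\|^2.$$

In the remaining terms, write $\nabla g_k^\alpha(z_k)=(\partial_{y_i}z_k)^{-\top}\nabla_{y_i}[g_k^\alpha(z_k)]$ and integrate by parts in $y_i$. The field $v_{jQ}$ vanishes near $\partial\Omega_i$, and $\chi_{ljQ}$ does not depend on $y_i$. By (B.6),
$$\Big|\mathbb E\Big[\nabla g_k^\alpha(z_k)\cdot c_{klj}\sum_Q(1-\chi_{ljQ})v_{jQ}\Big]\Big|\le C\,\mathbb E\Big[|g_k(z_k)|\sum_QG_{jQ}\mathbf 1_{\{\mathsf d_l<2\eta\ell_Q\}}\Big]\le C\sqrt\eta\,\|g_k\|\|g_j\|.$$
Since $\sum_lw_{kl}\le2/N$, these terms total at most $C\sqrt\eta\,N^{-1}(\sum_j\|g_j\|)^2\le C\sqrt\eta\,\Gamma$. Together with (B.7), this gives
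$$(c-C\sqrt\eta)\,\Gamma\le\sum_\alpha\mathbb E[\nabla H^\alpha\cdot\mathbf v^\alpha]=-\sum_\alpha\mathbb E[H^\alpha\operatorname{div}\mathbf v^\alpha]\le C\eta^{-1}\big(\Gamma\,\mathbb E|H|^2\big)^{1/2}.$$
Taking $\eta$ to be a small constant proves (B.1). ∎

## Appendix C. Finite sample analysis

Put $\tau=M\lambda$ and $\vartheta=(1+\kappa^2/\tau)^2$. Extend $B^{(1)},B^{(2)},\dots$ to an infinite i.i.d. sequence. For $m\ge0$, let $S_m=\sum_{k\le m}B^{(k)}$ and $G_m=(S_m+\tau)^{-1}$. In (3.1), the bias is $-\tau G_M\phi$, and the conditional covariance of $\xi$ is $\frac{\sigma^2}{n\lambda}\tau G_MS_MG_M$.

**Lemma C.1.** For $m\ge1$,
$$m\,\mathbb E[G_{m-1}BG_{m-1}]\le\vartheta\,\mathbb E[G_mS_mG_m]. \tag{C.1}$$
For $m\ge0$,
$$m\,\mathbb E[G_mBG_m]\le\vartheta\,\mathbb EG_m,\qquad(mB+\tau)^{-1}\le\mathbb EG_m\le(1+\vartheta)(mB+\tau)^{-1}. \tag{C.2}$$

*Proof.* Let $W=(B^{(m)})^{1/2}$. The resolvent identity gives $G_mW=G_{m-1}W(1+WG_{m-1}W)^{-1}$. Since $\|WG_{m-1}W\|\le\kappa^2/\tau$,
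$$G_mB^{(m)}G_m\ge\vartheta^{-1}G_{m-1}B^{(m)}G_{m-1}.$$
Take expectations, using exchangeability on the left and independence on the right. This proves (C.1).

Apply (C.1) with $m+1$ and use $G_{m+1}S_{m+1}G_{m+1}\le G_{m+1}\le G_m$. This gives the first part of (C.2). The lower bound on $\mathbb EG_m$ is Jensen's inequality.

For the upper bound, put $F=mB+\tau$. Since $\tau G_m^2\le G_m$, we have $\mathbb E[G_mFG_m]\le(1+\vartheta)\mathbb EG_m$. For $\psi\in\mathcal H$, Cauchy–Schwarz then gives
$$(\mathbb E\langle G_m\psi,\psi\rangle)^2\le\langle F^{-1}\psi,\psi\rangle\,(1+\vartheta)\,\mathbb E\langle G_m\psi,\psi\rangle.\qquad∎$$

### Proof of Theorem 4.2

Here $\tau\ge\kappa^2$, so $\vartheta\le4$. Let $f_j$ be orthonormal eigenvectors of $B$ for the $\beta_j$.

(a) By (C.2), $\mathbb E\|G_{M-1}f_j\|^2\ge(M\beta_j+\tau)^{-2}$. So (C.1) gives
$$\mathbb E\|e\|_{\mathcal H}^2\ge\mathbb E\|\xi\|^2_{\mathcal H}\ge\frac{\sigma^2}{4n\lambda}\sum_j\frac{\tau M\beta_j}{(M\beta_j+\tau)^2}=\frac{\sigma^2\mathcal V(\lambda)}{4n\lambda}.$$

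(b) Let $\theta=\log(8/\delta)$ and $v=\lambda(B+\lambda)^{-1}\phi$. Then
$$\lambda(B_M+\lambda)^{-1}\phi=v+(B_M+\lambda)^{-1}(B-B_M)v.$$
Spectral calculus gives $\|v\|\le S\lambda^\gamma$. It bounds $\|B^{1/2}v\|$ by $S\lambda^{\gamma+1/2}$ if $\gamma\le1/2$, and by $S\lambda\kappa^{2\gamma-1}$ otherwise. Also $\|B^{(m)}v\|\le\kappa^2\|v\|$ and $\mathbb E\|B^{(m)}v\|^2\le\kappa^2\|B^{1/2}v\|^2$. By (D1), outside an event of probability $2e^{-\theta}$, the bias has norm at most
$$\|v\|+\lambda^{-1}\|(B-B_M)v\|\le C\theta S\big(\lambda^\gamma+\kappa^{2\gamma}M^{-1/2}\big).$$

Let $\Pi$ project onto the $f_j$ with $\beta_j\ge\lambda$. The operator $\tau G_MS_MG_M$ has norm at most $1$ and trace at most $Y_1+Y_2$, where
$$Y_1=\tau\operatorname{Tr}(\Pi G_M),\qquad Y_2=\tau^{-1}\operatorname{Tr}((1-\Pi)S_M).$$
The variable $Y_2$ is a sum of independent $[0,1]$-valued terms, and $\mathbb EY_2\le4\mathcal V(\lambda)$. Hence $\mathbb Ee^{Y_2}\le e^{8\mathcal V(\lambda)}$, and $Y_2\le8\mathcal V(\lambda)+\theta$ except with probability $e^{-\theta}$.

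For $Y_1$, form $b=\lceil\theta\rceil$ disjoint groups of $m=\lfloor M/b\rfloor$ trajectories. By monotonicity, $Y_1$ is at most the corresponding quantity for each group, with the same $\tau$. Since $\tau\ge\beta_j$, we have $m\beta_j+\tau\ge M\beta_j/b$. By (C.2), each group's quantity has mean at most
$$5b\sum_{\beta_j\ge\lambda}\lambda/\beta_j\le20b\,\mathcal V(\lambda).$$
Markov's inequality and independence give $Y_1\le60b\,\mathcal V(\lambda)$ except with probability $3^{-b}\le e^{-\theta}$.

Gaussian concentration gives $\|\xi\|\le\sigma(n\lambda)^{-1/2}(\sqrt{Y_1+Y_2}+\sqrt{2\theta})$ except with probability $e^{-\theta}$. The exceptional probabilities total at most $5e^{-\theta}<\delta$. ∎

### Proof of Theorem 4.3

Define $\Sigma$ on $\mathcal H$ by $\langle\Sigma\varphi,\varphi\rangle=\|\varphi\|^2_{\tilde\rho}$. By Lemma A.2, (D3) and the min–max principle, its $j$th eigenvalue has order $j^{-2s}$. Theorem 4.1 says that $c_*\Sigma/N\le B\le\Sigma$. Hence $\beta_j\asymp j^{-2s}$, and $\mathcal V(\lambda)\asymp\lambda^{-1/(2s)}$ as $\lambda\to0$.

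(a) We have $\lambda_M^{2\gamma}=M^{-1}\lambda_M^{-1-1/(2s)}\ge M^{-1}$ and $M\lambda_M\to\infty$. Apply both parts of Theorem 4.2, and integrate the tail bound.

(b) By (4.1) and (C.2), the bias satisfies
$$\mathbb E\|\tau G_M\phi\|^2_{\tilde\rho}\le\frac{20N}{c_*}\lambda^2\langle(B+\lambda)^{-1}\phi,\phi\rangle\le\frac{20N}{c_*}S^2\lambda^{1+2\gamma}.$$
The noise satisfies
$$\mathbb E\|\xi\|^2_{\tilde\rho}\le\frac{5\sigma^2}n\operatorname{Tr}\big(\Sigma(B+\lambda)^{-1}\big)\le\frac{5\sigma^2}{ML}\operatorname{Tr}\big(\Sigma(c_*\Sigma+N\lambda)^{-1}\big)\le\frac{C\sigma^2}{ML}(N\lambda)^{-1/(2s)}.$$
In the setting of Theorem 4.1(b), the upper bound on the eigenvalues of $\Sigma$ is uniform in $N$ and $L$, by the density bound in Step 1 of Appendix B.

(c) For $L=1$, the law of the positions does not depend on $\phi$. The Kullback–Leibler divergence between the data laws for $\phi$ and $\phi'$ is $\frac n{2\sigma^2}\|A(\phi-\phi')\|^2$. Consider
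$$\phi_\omega=a\sum_{k<j\le2k}\omega_jf_j,\qquad\omega_j=\pm1,\qquad a=S\beta_{2k}^\gamma k^{-1/2}.$$
These kernels satisfy (4.2). Changing one sign gives divergence at most $CMk^{-4s\gamma-2s-1}$, which is at most $1$ for a suitable $k\asymp M^{1/(4s\gamma+2s+1)}$.

By (D4), the minimax squared risk in $\mathcal H$ is at least $cka^2\asymp\lambda_M^{2\gamma}$. The $Af_j$ are orthogonal and $\|\cdot\|_{\tilde\rho}\ge\|A\cdot\|$. So the squared risk in $\|\cdot\|_{\tilde\rho}$ is at least $cka^2\beta_{2k}\asymp\lambda_M^{1+2\gamma}$. ∎

### Proof of Theorem 4.5

Now $\tau=\sigma^2/(LN)$ and $\vartheta$ are constants. Fix $r\in I$, write $\ell=\ell(r)$, and note that $\ell^{2s}(h+r)^{d+1}=1/M$.

Let $0<\varepsilon\le1$. For large $M$, the interval $[r,r+\varepsilon\ell]$ lies in the interval $[0,R_1]$ of Lemma A.2. Every point in its right half is at least $c\varepsilon(h+r)$, because $\ell\asymp h$ when $r\le h$. Apply (D3) on this interval, followed by Lemma A.2 and (4.1). For integers $0\le k<s-1/2$ and all $\varphi\in\mathcal H$, we obtain
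$$|(\varphi^{pq})^{(k)}(r)|^2\le\ell^{2s-2k-1}\Big(C_\varepsilon M\langle B\varphi,\varphi\rangle+C\varepsilon^{2s-2k-1}\|\varphi\|_{\mathcal H}^2\Big). \tag{C.3}$$

**Upper bounds.** Let $\psi_k$ represent the functional $\varphi\mapsto(\varphi^{pq})^{(k)}(r)$, and put $v_k=\tau\langle G_M\psi_k,\psi_k\rangle$. By (3.2), $v_0$ is the posterior variance. Given the positions, $(e^{pq})^{(k)}(r)$ is Gaussian, with squared mean at most $S^2v_k$ and variance at most $v_k$.

Taking $\varepsilon=1$ in (C.3) gives $\langle(mB+\tau)^{-1}\psi_k,\psi_k\rangle\le C\ell^{2s-2k-1}$ for $m=\lfloor M/2\rfloor$. The variable $v_k$ is at most its counterpart for each of two independent halves of the sample. So (C.2) gives $\mathbb Ev_k^2\le C\ell^{2(2s-2k-1)}$, and hence
$$\big(\mathbb E|(e^{pq})^{(k)}(r)|^4\big)^{1/4}\le C\ell(r)^{s-k-1/2}. \tag{C.4}$$
This proves the upper bounds in (a).

If $\alpha(d+1)>2s$, then $\int_0^\infty\ell(r)^\alpha dr=C_\alpha h^{\alpha+1}$. Using this with $\alpha=2s-2k'-1$ for $k'\le k$ gives the $H^k$ bound in (b). For the uniform bound, use
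$$\sup_I|e^{pq}|^4\le|e^{pq}(0)|^4+4\int_I|e^{pq}|^3|(e^{pq})'|.$$
By Hölder's inequality and (C.4), the right side has mean at most $Ch^{4s-2}+C\int_I\ell^{4s-3}\le Ch^{4s-2}$.

For $\tilde\phi$, compare the objective with its value at $\phi^{pq}$. This gives
$$\|\tilde\phi-\phi^{pq}\|_{L^2(I)}+h^s\|\tilde\phi-\phi^{pq}\|_{H^s(I)}\le C\big(\|e^{pq}\|_{L^2(I)}+h^sS\big).$$
The bound for $k=0$ and the interpolation inequality $h^k\|f\|_{H^k}\le C(\|f\|_{L^2}+h^s\|f\|_{H^s})$ complete (b).

**Lower bounds in (a).** Let $\varphi^{pq}$ be a smooth bump of height $1$ and width $\ell$ centered at $r$, and let the other components vanish. By Lemma A.2, both $\|\varphi\|^2_{\mathcal H}$ and $M\langle B\varphi,\varphi\rangle$ are at most $C\ell^{1-2s}$. Thus
$$\langle(MB+\tau)^{-1}\psi_0,\psi_0\rangle\ge c\ell^{2s-1},$$
and (C.2) gives $\mathbb Ev_0\ge c\ell^{2s-1}$.

Next put $f=\tau(\mathbb EG_{M-1})\psi_0$ and $w=f^{pq}(r)$. The same bound gives $w\ge c\ell^{2s-1}$. Since $0\le\tau\mathbb EG_{M-1}\le1$, we also have $\|f\|^2_{\mathcal H}\le w$.

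Apply (C.3) to $f$ with $k=0$, and choose the constant $\varepsilon$ so that the last term is at most $w^2/2$. This gives $M\langle Bf,f\rangle\ge c\ell^{2s-1}$. By (C.1) and Jensen's inequality,
$$\mathbb E|e^{pq}(r)|^2\ge\tau\,\mathbb E\langle G_MS_MG_M\psi_0,\psi_0\rangle\ge\frac{M\langle Bf,f\rangle}{\vartheta\tau}\ge c\ell^{2s-1}.$$

**Minimax bounds.** Compare $\phi_0=0$ with the kernel $\phi_1$ whose only nonzero component is $\phi_1^{pq}(r)=c_1t^{s-1/2}\chi(r/t)$, where $0\ne\chi\in C_c^\infty(0,1)$. For small $c_1$ and $t$, both satisfy Assumption 2.1(1) and have norm at most $S$. They differ by at least $ct^{s-1/2}$ in $L^\infty(I)$ and by at least $ct^{s-k}$ in $H^k(I)$.

For $L=1$, Lemma A.2 bounds the divergence between the data laws by $Cc_1^2Mt^{2s+d+1}$. Take $t=h$ and apply (D4) with two hypotheses.

For general $L$, take $t=c_2M^{-1/d}$ with $c_2$ small. With probability at least $1-CMt^d\ge1/2$, no initial distance is smaller than $t$. On this event both systems stay at rest, and the data have the same law. Every estimator therefore errs by at least half the separation with probability at least $1/4$ under one of the two kernels. This proves (c). ∎

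## Appendix D. Auxiliary results

**(D1) Bernstein's inequality** [16]. Let $\zeta_1,\dots,\zeta_M$ be i.i.d. in a separable Hilbert space, with $\|\zeta_1\|\le b$. With probability at least $1-2e^{-\theta}$,
$$\Big\|\frac1M\sum_m\zeta_m-\mathbb E\zeta_1\Big\|\le\frac{4b\theta}M+\sqrt{\frac{2\theta\,\mathbb E\|\zeta_1\|^2}M}.$$

**(D2) The divergence equation** [15]. Let $Q\subset\mathbb R^d$ be a cube of side $t$, and let $f\in L^2(Q)$ have mean zero. There is $V\in H_0^1(Q;\mathbb R^d)$ with $\operatorname{div}V=f$ and $\|\nabla V\|_2+t^{-1}\|V\|_2\le C_d\|f\|_2$.

**(D3) Sobolev estimates.** For any nondegenerate interval $I'\subset[0,R]$, the $j$th singular value of the restriction map $H^s([0,R])\to L^2(I')$ has order $j^{-s}$. For integers $0\le k<s-1/2$ and $[r,r+t]\subset[0,R]$,
$$t^k|f^{(k)}(r)|\le Ct^{-1/2}\|f\|_{L^2([r+t/2,\,r+t])}+Ct^{s-1/2}\|f\|_{H^s([0,R])}.$$
The last inequality is the Sobolev embedding combined with the Bramble–Hilbert lemma on the unit interval, rescaled.

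**(D4) Assouad's lemma** [17, Theorem 2.12]. Suppose that laws indexed by $\omega\in\{\pm1\}^k$ have Kullback–Leibler divergence at most $1$ whenever their indices differ in one coordinate. Then for every estimator of $\omega$, the expected number of incorrect coordinates is at least $ck$ for some $\omega$, where $c>0$ is an absolute constant.
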